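# Sharp and second-order consistency of fuzzy Q-iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy Q-iteration solves deterministic, discounted control problems by interpolating the Q-function on a grid of resolution $\delta$. Its consistency theorem, due to Buşoniu, Ernst, De Schutter, and Babuška, asserts an error of $\mathrm O(\delta)$ for Lipschitz dynamics and rewards. We show that this rate can fail, determine the correct worst-case rate, and prove that for expansive dynamics no algorithm improves it with the same number of model evaluations. Our main result is that the unmodified algorithm is second-order accurate on smooth problems whose optimal trajectories are eventually controllable. The error of the interpolated Q-function and the loss of the greedy policy are then $\mathrm O(\delta^2)$ almost everywhere, and $\mathrm O(\delta^{1+1/p})$ in $L^p$ for $1\le p\le\infty$. The theorem needs neither concavity nor any relation between the discount factor and the Lipschitz constant. It allows underactuation, saturated inputs, and kinks in the value function. Its hypotheses are verified for a class of regulation problems that includes a two-link manipulator.

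*Key words:* approximate dynamic programming, fuzzy approximation, convergence rate, controllability, semiconvexity.

## 1 Introduction

Dynamic programming (DP) computes optimal feedback laws for nonlinear processes from a model and a reward function. When the states and actions are continuous, the value function is commonly stored on a grid and interpolated. With $D$ state variables, $d$ inputs, and resolution $\delta$, about $\delta^{-(D+d)}$ values are stored. The order of convergence in $\delta$ therefore determines the cost of a given accuracy.

Fuzzy Q-iteration, introduced by Buşoniu, Ernst, De Schutter, and Babuška, is an algorithm of this type. Their consistency theorem [4, Theorem 4] states that its error is $\mathrm O(\delta)$ when the dynamics and the reward are Lipschitz continuous. There are two obstacles to reaching or exceeding this rate. First, if the discount factor $\gamma$ and the Lipschitz constant $L_f$ of the dynamics satisfy $\gamma L_f>1$, the optimal Q-function may be only Hölder continuous. Second, even smooth problems have value functions with kinks. Interpolating across a kink causes an error of order $\delta$, which the iteration can pass on to other states.

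We first settle the rate under the hypotheses of [4]. It is $\delta$, $\delta\log(1/\delta)$, or $\delta^{\log(1/\gamma)/\log L_f}$, according to whether $\gamma L_f$ is below, equal to, or above 1. So the algorithm is consistent, but the rate stated in [4] is not valid in general. A matching lower bound for all algorithms shows that further structure is needed to do better.

Our main result gives such a structure. Suppose that the problem is smooth and nondegenerate in a region that traps the optimal trajectories, and that the linearization along each of them eventually becomes controllable through the unsaturated inputs. Then, whatever the value of $\gamma L_f$, the Q-function error and the policy loss in this region are $\mathrm O(\delta)$ uniformly, and $\mathrm O(\delta^2)$ both on average and almost everywhere. The reason is that a controllable trajectory which arrives at a kink could have been steered profitably to one side of it. The reward it forgoes outweighs the interpolation error at the kink.

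Section 2 reviews earlier work. Sections 3 and 4 set out the control problem and the algorithm. Section 5 proves the error bounds and their sharpness, and Section 6 applies them to a manipulator. Section 7 concludes.

## 2 Related work

Value iteration with averaging approximators was analyzed by Gordon [10] and by Tsitsiklis and Van Roy [19]. We use the interpretation of the interpolation weights as transition probabilities found there. The bounds in [4, Theorem 3] and in the recent work of Li and Bertsekas [12] multiply a uniform approximation error by a factor of order $1/(1-\gamma)$. The consistency result in [3] restricts $L_f$, and [4] set out to remove this restriction.

The Hölder continuity of the value function is known from Bernstein and Shimkin [2] and from Harder and Peitz [11]. Combined with [4, Theorem 3], it already gives the exponents in our Theorem 1. That theorem adds the removal of the factor $1/(1-\gamma)$ when $L_f>1$, and Proposition 1 matches it uniformly in $\gamma\ge1/2$. The lower bound uses the standard device of hiding a perturbation between the queries, as in Chow and Tsitsiklis [7].

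The closest predecessor of our main result is the quadratic bound of Santos and Vigo-Aguiar [17]. It concerns strongly concave economic models with interior solutions, whose value functions are smooth. Expansions in the size of a zero-mean disturbance, such as [14], assume a finite horizon and unique, nondegenerate optimizers. Max-plus bases can approximate semiconvex functions to second order [9], but lead to different algorithms. For interpolation-based DP on nonlinear control problems, Romero et al. [16] recently noted that the known error bounds are no better than first order.

Three ideas from continuous-time control enter our proof. Cannarsa and Rifford [6] derive semiconcavity of the optimal cost from the absence of singular minimizers, and the first part of Lemma 2 is a discrete-time version of that argument. Regularity is known to propagate along exactly optimal trajectories, see e.g. [5]. Finally, Lin and Tadmor [13] and Basti and Camilli [1] use semiconcavity to improve rates for convex Hamilton–Jacobi equations, from order $1/2$ in $L^\infty$ to order 1 in $L^1$. Their duality arguments need semiconcavity of the approximate solution. We need no regularity of that solution. The new step is an inequality along perturbed, suboptimal trajectories (Lemma 4), which also bounds the closed-loop loss.

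## 3 Markov decision processes and Q-iteration

Let the state space $X\subset\mathbb R^D$ and the action space $U\subset\mathbb R^d$ be compact. The dynamics are $f:X\times U\to X$, the reward is $\rho:X\times U\to\mathbb R$, and $\gamma\in(0,1)$. The return of a policy $h:X\to U$ is $R^h(x_0)=\sum_{k\ge0}\gamma^k\rho(x_k,h(x_k))$, where $x_{k+1}=f(x_k,h(x_k))$. Norms without a subscript are Euclidean. The following assumption, taken from [4], holds throughout.

**Assumption 1 (Lipschitz continuity)** *With respect to the distance $\|x-x'\|+\|u-u'\|$ on $X\times U$, the functions $f$ and $\rho$ are Lipschitz with constants $L_f$ and $L_\rho$.*

Q-iteration starts from $Q_0=0$ and computes $Q_{\ell+1}(x,u)=\rho(x,u)+\gamma\max_{u'}Q_\ell(f(x,u),u')$. It converges uniformly to the optimal Q-function $Q^*$, which is therefore continuous. Define the optimal value and the *action gap* by
$$V^*(x)=\max_uQ^*(x,u),\qquad G(x,u)=V^*(x)-Q^*(x,u)\ge0.$$
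A pair $(x,u)$ is *optimal* if $G(x,u)=0$, and a trajectory is optimal if all its pairs are. Since $Q^*=\rho+\gamma V^*\circ f$, every trajectory satisfies
$$V^*(x_0)=\sum_{k<n}\gamma^k\big[\rho(x_k,u_k)+G(x_k,u_k)\big]+\gamma^nV^*(x_n).\tag{1}$$
In particular, the loss of a policy is
$$V^*(x_0)-R^h(x_0)=\sum_{k\ge0}\gamma^kG(x_k,h(x_k)).\tag{2}$$

## 4 Fuzzy Q-iteration

The approximator consists of cores $\bar x_1,\dots,\bar x_N\in X$, discrete actions $\bar u_1,\dots,\bar u_M\in U$, and Borel membership functions (MFs) $\phi_i:X\to[0,1]$ with $\sum_i\phi_i=1$.

**Requirement 1 (Locality)** *If $\phi_i(x)>0$, then $\|x-\bar x_i\|\le\delta_x$. Every action is within $\delta_u$ of a discrete action.*

We write $\delta=\delta_x+\delta_u$. Requirement 1 follows from Requirement 3 of [4], whose support radius $\nu\delta_x$ is our $\delta_x$. The MFs need not be continuous.

A parameter $\theta\in\mathbb R^{N\times M}$ represents the Q-function $[F(\theta)](x,u)=\sum_i\phi_i(x)\theta_{ij}$, where $\bar u_j$ is the discrete action nearest to $u$. The *greedy policy* of $\theta$ selects a discrete action that maximizes $[F(\theta)](x,\cdot)$. All ties go to the smallest index. Fuzzy Q-iteration repeats the update
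$$\theta_{ij}\leftarrow\rho(\bar x_i,\bar u_j)+\gamma\max_{j'}\,[F(\theta)]\big(f(\bar x_i,\bar u_j),\bar u_{j'}\big).\tag{3}$$
A synchronous or asynchronous sweep of (3) is a $\gamma$-contraction in the maximum norm, and both have the same fixed point $\theta^*$ [4, Section 5.1]. Stopping when successive sweeps differ by at most $(1-\gamma)\delta^2$ therefore returns a parameter with
$$\|\theta-\theta^*\|_\infty\le\delta^2.\tag{4}$$

The second-order result also uses the following property.

**Requirement 2 (Linear precision)** *For every $x$, $\sum_i\phi_i(x)\bar x_i=x$. There are Borel weights $\psi_j:U\to[0,1]$ with $\sum_j\psi_j(u)=1$, $\sum_j\psi_j(u)\bar u_j=u$, and $\psi_j(\bar u_j)=1$, such that $\psi_j(u)>0$ implies $\|u-\bar u_j\|\le\delta_u$.*

If $X$ and $U$ are boxes, the triangular partitions of [4, Example 1], that is, multilinear interpolation weights, satisfy both requirements. Then $\delta_x$ and $\delta_u$ are the largest cell diameters, and the grids may be irregular.

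Because $F(\theta)$ is piecewise constant in $u$, it generally has a first-order error between discrete actions. We therefore read Q-values from the same parameter by
$$[\widetilde F(\theta)](x,u)=\sum_{i,j}\phi_i(x)\psi_j(u)\theta_{ij}.$$
This agrees with $F(\theta)$ at the discrete actions. Neither the iteration nor the greedy policy is changed.

## 5 Analysis of fuzzy Q-iteration

Section 5.1 determines the rate under Assumption 1 alone. Section 5.2 proves second-order consistency, Section 5.3 examines its sharpness, and Section 5.4 gives the resulting complexity.

### 5.1 Worst-case consistency

Let $\bar\rho=\max\rho-\min\rho$ and
$$\omega(t)=\sum_{k\ge0}\gamma^k\min\{\bar\rho,\;L_\rho L_f^k\,t\}.$$
For nonconstant $\rho$, summing separately the terms on each side of the minimum gives, as $t\to0$,
$$\omega(t)\asymp\begin{cases}t&\text{if }\gamma L_f<1,\\ t\log(1/t)&\text{if }\gamma L_f=1,\\ t^\beta,\quad\beta=\log(1/\gamma)/\log L_f,&\text{if }\gamma L_f>1.\end{cases}\tag{5}$$

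**Theorem 1 (Worst-case consistency)** *Under Assumption 1 and Requirement 1,*
$$\|F(\theta^*)-Q^*\|_\infty\le\Omega(\delta):=\sum_{k\ge0}\gamma^k\min\{\bar\rho,\;L_\rho\delta(1+L_f+\dots+L_f^k)\}.$$
*Moreover, $\Omega(\delta)\le\omega(\delta)/(1-\gamma)$. If $L_f>1$, then also $\Omega(\delta)\le L_f\,\omega(\delta)/(L_f-1)$.*

*Proof:* Define nondecreasing functions by $\Omega_0=0$ and
$$\Omega_{\ell+1}(t)=\min\{\bar\rho,L_\rho(t+\delta)\}+\gamma\,\Omega_\ell(L_f(t+\delta)).$$
Let $\theta_\ell$ be the synchronous iterates from $\theta_0=0$. We claim that for all $x,x',u$,
$$\big|[F(\theta_\ell)](x,u)-Q_\ell(x',u)\big|\le\Omega_\ell(\|x-x'\|).$$
This holds for $\ell=0$. Assume it for $\ell$, and let $t=\|x-x'\|$. The value $[F(\theta_{\ell+1})](x,u)$ is an average of right-hand sides of (3), at pairs within distance $t+\delta$ of $(x',u)$. Their rewards differ from $\rho(x',u)$ by at most $\min\{\bar\rho,L_\rho(t+\delta)\}$. Their successors are within $L_f(t+\delta)$ of $f(x',u)$, so the maxima over the next action differ by at most $\Omega_\ell(L_f(t+\delta))$. This proves the claim. Now take $x=x'$ and let $\ell\to\infty$.

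The first bound on $\Omega$ follows from the subadditivity of $\min\{\bar\rho,\cdot\}$ by exchanging the sums. The second follows from $1+\dots+L_f^k\le L_f^{k+1}/(L_f-1)$. □

**Example 1 (Failure of the linear rate)** This system is a symmetric version of one in [11]. Let $X=[-1,1]$, $U=\{0\}$, and $\rho(x,0)=|x|$, and let $f(x,0)$ be $L_fx$ clipped to $X$, with $L_f>1$. Then $Q^*(x,0)=\omega(|x|)$. For a uniform triangular partition with an even number of cores, every $F(\theta)$ is affine on $[-\delta_x/2,\delta_x/2]$. Comparing the two endpoints with the midpoint gives $\|F(\theta)-Q^*\|_\infty\ge\omega(\delta_x/2)/2$. By (5), this is not $\mathrm O(\delta_x)$ if $\gamma L_f\ge1$. □

The example satisfies all the hypotheses of [4, Theorem 4]. The proof of that theorem treats the Lipschitz constant of the MFs as fixed, whereas it grows like $1/\delta_x$. The next result shows that a different algorithm would not help.

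**Proposition 1 (Lower bound for all algorithms)** *Let $X=[0,1]^D$, $U=[0,1]^d$ with $d\ge1$, $L_f>1$, and $L_\rho=\bar\rho=1$. Consider any adaptive, possibly randomized algorithm that estimates $Q^*$ from $n$ evaluations of $(f,\rho)$. For some problem with these constants, its expected absolute error at some pair is at least $\gamma\,\omega(c\,n^{-1/(D+d)})/8$, where $c>0$ depends only on $D+d$.*

*Proof:* Superscripts denote coordinates, and $\mathbf e_l$ is the $l$th unit vector. Let $\rho(x,u)=x^{(1)}$ and $f_0=\chi\,\mathbf e_1$, where
$$\chi(x,u)=\min\big\{1,\;L_fx^{(1)},\;L_f\max\{0,u^{(1)}-\tfrac12\}\big\}.$$
The part of $X\times U$ where $u^{(1)}\le1/2$ contains $2n$ disjoint open balls of radius $t=c\,n^{-1/(D+d)}$. When the algorithm is run on $f_0$, one of these balls, with center $z$, receives no query with probability at least $1/2$. Define $f_1=\max\{\chi,\,t-\|\cdot-z\|\}\,\mathbf e_1$. Both dynamics are $L_f$-Lipschitz, and they agree outside this ball.

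Under $f_0$, the successor of $z$ is the origin, which is absorbing and has zero reward. Under $f_1$, the successor is $t\mathbf e_1$. From there, $k$ actions with $u^{(1)}=1$ lead to a state with $x^{(1)}\ge\min\{1/2,L_f^kt\}$. So the two values of $Q^*(z)$ differ by at least $\gamma\omega(t)/2$. With the same random seed, the two outputs coincide with probability at least $1/2$. The two expected errors at $z$ therefore sum to at least $\gamma\omega(t)/4$. □

On uniform grids, fuzzy Q-iteration uses $n=NM$ evaluations and has $\delta=\mathrm O(n^{-1/(D+d)})$. Since $\omega$ is concave, the algorithm is thus minimax optimal for $\gamma\ge1/2$, up to a factor that depends only on $D$, $d$, and $L_f>1$.

### 5.2 Second-order consistency

From now on, $U$ is a box with nonempty interior. A component of $u$ is *unsaturated* if it lies in the interior of its interval. At a pair $(x,u)$, let $A=\partial f/\partial x$, and let $B$ consist of the columns of $\partial f/\partial u$ that belong to unsaturated components. Along a trajectory, denote these matrices by $A_k$, $B_k$, and define the controllability matrix
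$$\mathcal C_n=[\,B_{n-1},\;A_{n-1}B_{n-2},\;\dots,\;A_{n-1}\cdots A_1B_0\,].$$

**Assumption 2 (Eventual controllability)** *There is a compact set $K\subset\operatorname{int}X$ such that, with $Y=\{(x,u)\in K\times U: f(x,u)\in K\}$:*

*(i) Every optimal action at a state of $K$ leads to $\operatorname{int}K$.*

*(ii) There are an open set $O\supset Y$ and $C^2$ functions on $O$ that agree with $f$ and $\rho$ on $O\cap(X\times U)$. The matrix $[A,B]$ has rank $D$ on $Y$.*

*(iii) For every optimal trajectory starting in $K$, there is an $n$ such that $\mathcal C_n$ has rank $D$.*

The rank condition in (ii) holds whenever $A$ is invertible, as it is for sampled differential equations. Condition (iii) concerns only optimal trajectories. Their inputs may saturate, and $n$ may depend on the trajectory.

In this section, $C\ge1$ denotes a constant that depends only on the control problem and on $K$. It may change between occurrences, while numbered constants are fixed. "Small" means below a positive threshold with the same dependence. Let $L=\max\{1,L_f\}$ and
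$$K_\eta=\{x:\operatorname{dist}(x,K)\le\eta\},\qquad Z_\eta=\{(x,u)\in K_\eta\times U:G(x,u)\le\eta\}.$$
A *segment* of length $n\ge1$ is a tuple $\tau=(x_0,u_0,\dots,u_{n-1})\in X\times U^n$. Its final state is $\Phi(\tau)=x_n$, and its reward is $J(\tau)=\sum_{k<n}\gamma^k\rho(x_k,u_k)$. It *lies in* $Z_\eta$ if its $n$ pairs do.

**Lemma 1 (Uniform steering)** *There exist $m\ge1$ and $\eta>0$ with the following properties.*

*(a) $K_{3\eta}\subset\operatorname{int}X$ and $Z_{3\eta}\subset O$. For $z\in Z_{3\eta}$, the closed ball of radius $\eta$ around $f(z)$ is contained in $K$.*

*(b) For every segment $\tau$ of length $n\le m$ in $Z_{3\eta}$, there are segments $\tau(w)$, $\|w\|\le2\eta$, with final state $\Phi(\tau)+w$. If $n=m$, they all have the same initial state as $\tau$.*

*(c) For every segment $\tau$ of length $m$ in $Z_{3\eta}$, there are segments $\tau(w)$, $\|w\|\le2\eta$, with initial state $x_0+w$ and final state $\Phi(\tau)$.*

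*In both cases $\tau(0)=\tau$, and $\tau(w)$ and $J(\tau(w))$ are $C^2$ in $w$, with first and second derivatives bounded by $C$. If $B$ has rank $D$ on $Z_0$, one can take $m=1$.*

*Proof:* By (i), optimal trajectories starting in $K$ have all their pairs in $Z_0\subset Y$. They form a closed subset of the compact space $K\times U^{\mathbb N}$. Those with $\operatorname{rank}\mathcal C_n=D$ form a relatively open subset, because unsaturated inputs and nonzero minors persist under perturbations. These subsets increase with $n$, since $\mathcal C_{n+1}=[B_n,A_n\mathcal C_n]$ and $[A_n,B_n]$ has rank $D$. By (iii) and compactness, a single $n=m$ works for all these trajectories.

Fix a segment $\tau^\circ$ of length $n\le m$ in $Z_0$. It extends to an optimal trajectory. Near $\tau^\circ$, the maps $\Phi$ and $J$ have $C^2$ extensions. By (ii) and induction on $n$, the derivative of $\Phi$ with respect to $x_0$ and the unsaturated inputs is surjective. If $n=m$, the inputs alone suffice. Select $D$ of these coordinates with an invertible Jacobian, using only inputs if $n=m$.

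The implicit function theorem gives a $C^2$ map $\sigma(\tau,y)$ near $(\tau^\circ,\Phi(\tau^\circ))$ that changes only the selected coordinates of $\tau$ and satisfies
$$\Phi(\sigma(\tau,y))=y,\qquad\sigma(\tau,\Phi(\tau))=\tau.$$
After shrinking its domain, $\sigma$ has bounded derivatives. It also maps segments to segments, because the initial state of $\tau^\circ$ is interior and the selected inputs are unsaturated. Take $\tau(w)=\sigma(\tau,\Phi(\tau)+w)$ for (b), and $\tau(w)=\sigma(\tau+(w,0,\dots,0),\Phi(\tau))$ for (c). This works for all $\tau$ in a neighborhood of $\tau^\circ$, with a common radius for $w$ and common bounds.

For each $n\le m$, finitely many such neighborhoods cover the segments in $Z_0$. For small $\eta$ they also cover the segments in $Z_{3\eta}$, since these form compact sets that decrease to the former set as $\eta\downarrow0$. Likewise, (a) follows from $Z_0\subset O$ and $f(Z_0)\subset\operatorname{int}K$. Finally, reduce $\eta$ until $2\eta$ is below all the radii. □

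We fix $m$ and $\eta$. The next lemma introduces a measure $\Delta_s(x)$ of the kinks of $V^*$ within distance $s$ of $x$.

**Lemma 2 (Second differences)** *There are $c\ge0$ and vectors $g_x$ with $\|g_x\|\le C$ such that the following holds. For $x\in K_{2\eta}$ and $0<s\le\eta$, let*
$$W=V^*+(c+1)\|\cdot\|^2,\qquad\Delta_s(x)=\max_{\|w\|\le s}\big[W(x+w)-2W(x)+W(x-w)\big].$$
*Then, for $x,y\in K_{2\eta}$,*
$$s^2\le\Delta_s(x)\le Cs,\qquad\Delta_s(x)\le\frac st\,\Delta_t(x)\quad\text{if }s\le t\le\eta,\tag{6}$$
$$-cs^2\le V^*(x+w)-V^*(x)-g_x^{\mathrm T}w\le\Delta_s(x)\quad\text{if }\|w\|\le s,\tag{7}$$
$$\Delta_s(y)\le2\Delta_{2s}(x)\quad\text{if }\|y-x\|\le s\le\eta/2.\tag{8}$$
*Moreover, $\|\Delta_s\|_{L^p(K)}\le Cs^{1+1/p}$ for small $s$ and $1\le p\le\infty$, and $\Delta_s(x)=\mathrm O(s^2)$ for almost every $x\in K$.*

*Proof:* An optimal segment of length $m$ from $x\in K_{3\eta}$ lies in $Z_{3\eta}$, by Lemma 1(a). Applying Lemma 1(c), (1), and Taylor's theorem gives, for $\|w\|\le2\eta$,
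$$V^*(x+w)\ge J(\tau(w))+\gamma^mV^*(x_m)\ge V^*(x)+g_x^{\mathrm T}w-c\|w\|^2.$$
Hence, on any ball of radius $\eta$ centered in $K_{2\eta}$, the function $V^*+c\|\cdot\|^2$ has a supporting affine function of bounded slope at every point. It is therefore convex and Lipschitz there. This gives the first part of (6). The second part holds because the second difference of $W$ is convex in $w$ and vanishes at $w=0$.

The function $r(w)=V^*(x+w)-V^*(x)-g_x^{\mathrm T}w+(c+1)\|w\|^2$ is nonnegative and differs from $W(x+w)$ by an affine function. Thus $r(w)\le r(w)+r(-w)\le\Delta_s(x)$ for $\|w\|\le s$, which completes (7). With $v=y-x$, the second difference of $W$ at $y$ is $r(v+w)-2r(v)+r(v-w)\le2\Delta_{2s}(x)$. This proves (8).

Let $t=\sqrt D\,s$. The ball of radius $s$ lies in the convex hull of the points $\pm t\mathbf e_l$, so
$$\Delta_s(x)\le\sum_{l=1}^D\big[W(x+t\mathbf e_l)-2W(x)+W(x-t\mathbf e_l)\big],$$
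where every term is nonnegative. For a $C$-Lipschitz function $\varphi$ of one variable,
$$\int_a^b[\varphi(\xi+t)-2\varphi(\xi)+\varphi(\xi-t)]\,d\xi=\Big(\int_{b-t}^b-\int_{a-t}^a\Big)[\varphi(\xi+t)-\varphi(\xi)]\,d\xi\le2Ct^2.$$
Cover $K$ by finitely many cubes of diameter $\eta/2$ centered in $K$, and integrate along the coordinate lines. This gives $\int_K\Delta_s\le Cs^2$, and the $L^p$ bounds follow because $\Delta_s\le Cs$. The last claim follows from Alexandrov's theorem, by which a convex function has a second-order Taylor expansion at almost every point [8, Section 6.4]. □

We record two consequences. Let $z\in Y\cup Z_{3\eta}$, so that $f(z)\in K$. Apply (7) at $f(z)$ in the identity $Q^*=\rho+\gamma V^*\circ f$, and expand $f$ and $\rho$ at $z$. This gives a vector $q_z$ such that
$$-Cs^2\le Q^*(z')-Q^*(z)-q_z^{\mathrm T}(z'-z)\le C\Delta_{Ls}(f(z))\tag{9}$$
for small $s$ and all pairs $z'$ within distance $s$ of $z$. Next, let $(x,u)\in Z_\eta$ and $\|w\|\le s$. Nonnegativity of $G$, the upper bound in (7), and the lower bound in (9) give
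$$G(x+w,u)\le G(x+w,u)+G(x-w,u)\le2G(x,u)+C\Delta_s(x).\tag{10}$$

The following lemma says that a segment can end at a kink only by incurring action gaps, or by being short and starting near a kink.

**Lemma 3 (Cost of reaching a kink)** *For small $s$, every segment of length $n\le m$ in $Z_{2\eta}$ satisfies*
$$\Delta_s(x_n)\le C\sum_{k<n}G(x_k,u_k)+\begin{cases}C\Delta_{Cs}(x_0)&\text{if }n<m,\\ Cs^2&\text{if }n=m.\end{cases}$$

*Proof:* Let $\|w\|\le s$, take $\tau(w)$ from Lemma 1(b), and denote its initial state by $x_0+\xi(w)$. By (1),
$$V^*(x_0+\xi(\pm w))\ge J(\tau(\pm w))+\gamma^nV^*(x_n\pm w).$$
Add these two inequalities and subtract twice the identity (1) for $\tau$. Since $J(\tau(w))-2J(\tau)+J(\tau(-w))\ge-Cs^2$, we obtain
$$\begin{aligned}\gamma^n\big[V^*(x_n+w)-2V^*(x_n)+V^*(x_n-w)\big]&\le2\sum_{k<n}G(x_k,u_k)+Cs^2\\&\quad+\big[V^*(x_0+\xi(w))-2V^*(x_0)+V^*(x_0+\xi(-w))\big].\end{aligned}$$
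The last bracket vanishes if $n=m$. Otherwise, $\|\xi(\pm w)\|\le Cs$ and $\|\xi(w)+\xi(-w)\|\le Cs^2$, so (7) bounds it by $Cs^2+2\Delta_{Cs}(x_0)$. Divide by $\gamma^n\ge\gamma^m$, add $2(c+1)\|w\|^2$, and maximize over $w$. □

Interpolation perturbs the state at every step, so Lemma 3 must be extended to perturbed trajectories. The coefficient of the action gaps must also become arbitrarily small. We achieve both by applying Lemma 3 at a scale much larger than the perturbations.

Let $a=mL^m$. An *$s$-path* is an infinite sequence of pairs $(y_k,u_k)\in Z_\eta$ with $\|y_{k+1}-f(y_k,u_k)\|\le s/a$. Write $\Theta_s(x)=\Delta_s(x)$ if $m>1$, and $\Theta_s(x)=s^2$ if $m=1$. In both cases, $s^2\le\Theta_s\le\Delta_s$.

**Lemma 4 (Kinks along perturbed trajectories)** *For every $\varepsilon\in(0,1]$ there are $C_\varepsilon,s_\varepsilon>0$ such that every $s$-path with $s\le s_\varepsilon$ satisfies*
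$$\sum_{k\ge0}\gamma^k\Delta_s(y_{k+1})\le\varepsilon\sum_{k\ge0}\gamma^kG(y_k,u_k)+C_\varepsilon\Theta_{C_\varepsilon s}(y_0).$$

*Proof:* Denote the two sums, which are finite, by $S$ and $\Gamma$. Write $G_k=G(y_k,u_k)$ and $d_k=\Delta_s(y_k)$. Fix $k\ge1$ and let $l=\max\{0,k-m\}$. Consider the unperturbed segment that starts at $x_l=y_l$ and uses the actions $u_l,\dots,u_{k-1}$. For $l\le j\le k$,
$$\|x_j-y_j\|\le(1+L+\dots+L^{m-1})\,s/a\le s.$$
Since $G$ is uniformly continuous, this segment lies in $Z_{2\eta}$ for small $s$. Its first gap is $G_l$. By (10), its other gaps satisfy $G(x_j,u_j)\le2G_j+Cd_j$.

Let $\lambda\ge1$, with $\lambda s$ small. By (8), (6), and Lemma 3 at scale $2\lambda s$,
$$d_k\le2\Delta_{2s}(x_k)\le\frac2\lambda\Delta_{2\lambda s}(x_k)\le\frac{C_1}{\lambda}\Big[\sum_{l\le j<k}G_j+\sum_{l<j<k}d_j+\Theta_{C_1\lambda s}(y_0)\Big].$$
The last term covers both cases of Lemma 3, because a segment shorter than $m$ starts at $y_0$. The constant $C_1$ does not depend on $\lambda$.

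Multiply by $\gamma^{k-1}$ and sum over $k\ge1$. Each index $j$ occurs for at most $m$ values of $k$, all larger than $j$. Hence
$$S\le\frac{C_1m}{\lambda}(\Gamma+S)+\frac{C_1}{\lambda(1-\gamma)}\Theta_{C_1\lambda s}(y_0).$$
Choose $\lambda=2C_1m/\varepsilon$, and then choose $s_\varepsilon$ so that $\lambda s_\varepsilon$ is small. The coefficient of $S$ on the right is at most $1/2$, and rearranging proves the lemma. □

We can now prove the main result. Let $\widehat V(x)=\max_j[F(\theta^*)](x,\bar u_j)$.

**Theorem 2 (Second-order consistency)** *Under Assumptions 1 and 2, there are $C,\delta_0>0$ with the following property. Let the approximator satisfy Requirements 1 and 2 with $\delta\le\delta_0$, let $\theta$ satisfy (4), and let $h$ be the greedy policy of $\theta$. Then*
$$\big|[\widetilde F(\theta)](z)-Q^*(z)\big|\le C\Delta_{C\delta}(f(z))\quad\text{for }z\in Y,\tag{11}$$
$$|\widehat V(x)-V^*(x)|+V^*(x)-R^h(x)\le C\Theta_{C\delta}(x)\quad\text{for }x\in K.\tag{12}$$
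*Consequently:*

*(a) For every $1\le p\le\infty$,*
$$\|\widetilde F(\theta)-Q^*\|_{L^p(Y)}+\|V^*-R^h\|_{L^p(K)}\le C\delta^{1+1/p}.$$

*(b) The left-hand sides of (11) and (12) are $\mathrm O(\delta^2)$ at almost every point of $Y$ and $K$, respectively. The exceptional sets and the pointwise constants do not depend on the approximator.*

*(c) If $B$ has rank $D$ at every optimal pair with state in $K$, then the left-hand side of (12) is at most $C\delta^2$ on all of $K$.*

*Proof:* Let $e=\widehat V-V^*$, which is a bounded function. For $z=(x,u)$, the fixed-point equation of (3) gives
$$[\widetilde F(\theta^*)](z)-Q^*(z)=I(z)+\gamma\sum_{i,j}\phi_i(x)\psi_j(u)\,e(f(\bar x_i,\bar u_j)),\tag{13}$$
where $I(z)=\sum_{i,j}\phi_i(x)\psi_j(u)Q^*(\bar x_i,\bar u_j)-Q^*(z)$. The pairs with positive weight are within distance $\delta$ of $z$, and their weighted mean is $z$. Their successors are within $L\delta\le\eta$ of $f(z)$. Averaging (9) cancels the linear term, so
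$$-C\delta^2\le I(z)\le C\Delta_{L\delta}(f(z))\quad\text{for }z\in Y\cup Z_\eta.\tag{14}$$
By Theorem 1, the greedy actions of $\theta$ and of $\theta^*$ have gaps of at most $2\Omega(\delta)+2\delta^2$. This is below $\eta$ for small $\delta$, so greedy pairs with state in $K_\eta$ belong to $Z_\eta$.

*Lower bound on $e$.* Let $x\in K_\eta$ and let $z=(x,u)$ be optimal. The successors in (13) lie in $K$, by Lemma 1(a). Since $\widehat V(x)\ge[\widetilde F(\theta^*)](z)$, (13) and (14) give $e(x)\ge-C\delta^2+\gamma\inf_{K_\eta}e$. Taking the infimum over $x$ yields
$$e\ge-C\delta^2\quad\text{on }K_\eta.\tag{15}$$

*Upper bound on $e$.* Start a Markov chain at $y_0\in K_\eta$. Let $u_k$ be the greedy action of $\theta^*$ at $y_k$, and let $y_{k+1}=f(\bar x_i,u_k)$ with probability $\phi_i(y_k)$. By Lemma 1(a), the chain is in $K$ from time 1 on. Every realization is therefore an $s$-path with $s=2aL\delta$. At a greedy pair, (13) reads
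$$e(y_k)=I(y_k,u_k)-G(y_k,u_k)+\gamma\,\mathbb E[e(y_{k+1})\mid y_k].$$
By (14) and (8), $I(y_k,u_k)\le C_2\Delta_s(y_{k+1})$ on every realization. Hence
$$e(y_0)\le\mathbb E\sum_{k\ge0}\gamma^k\big[C_2\Delta_s(y_{k+1})-G(y_k,u_k)\big].$$
Apply Lemma 4 to each realization, with $\varepsilon=1/C_2$. The action gaps cancel. Together with (15), this gives a constant $C_3\ge L$ such that
$$|e|\le C_3\Theta_{C_3\delta}\quad\text{on }K_\eta.\tag{16}$$

*The Q-function.* For $z\in Y$, the successors in (13) lie in $K_\eta$. Insert (14) and (16) into (13), use $\Theta\le\Delta$, and move from each successor to $f(z)$ by (8). Replacing $\theta^*$ by $\theta$ adds at most $\delta^2$. This proves (11), with a constant that we call $C_4$.

*The policy.* Let $(x_k,u_k)$ be the true trajectory under $h$ from $x_0\in K$. By Lemma 1(a), its pairs lie in $Y\cap Z_\eta$. It is thus an $s$-path for every $s>0$. By (4) and (15),
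$$[\widetilde F(\theta)](x_k,u_k)\ge\widehat V(x_k)-\delta^2\ge V^*(x_k)-C\delta^2.$$
Together with (11), this gives $G(x_k,u_k)\le C_5\Delta_{C_4\delta}(x_{k+1})$. Let $\Gamma$ be the loss (2). Lemma 4 with $s=C_4\delta$ and $\varepsilon=1/(2C_5)$ yields
$$\Gamma\le\tfrac12\Gamma+C\Theta_{C\delta}(x_0).$$
Since $\Gamma$ is finite, this and (16) prove (12).

*The consequences.* The claims on $K$ in (a) and (b) follow from (12) and Lemma 2. By (ii), near each point of $Y$ the extension of $f$ forms the first $D$ components of a diffeomorphism. A finite cover of $Y$ and a change of variables give $\int_Y\varphi(f(z))\,dz\le C\int_K\varphi(x)\,dx$ for every nonnegative Borel function $\varphi$. This transfers the $L^p$ bounds and the null sets from $K$ to $Y$, and (11) then gives the claims on $Y$. Part (c) is the case $m=1$. □

With $p=\infty$, Theorem 2 recovers a uniform linear rate on $Y$, for any value of $\gamma L_f$. With $p=1$, the order doubles. In particular, the expected loss is $\mathrm O(\delta^2)$ for any initial distribution with a bounded density on $K$. For deterministic problems, part (c) gives the uniform quadratic rate known from [17], but without concavity or differentiability of $V^*$.

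### 5.3 Sharpness

The first example shows that the exponent $1+1/p$ for the Q-function is optimal for every $p$.

**Example 2 (A kink)** Let $X=[-3,3]$ and $U=[-9,9]$. Let $y=f(x,u)$ be $2x+u$ clipped to $X$, and let $\rho=xy-12(y^2-1)^2$. Every state is reachable in one step, so
$$V^*(x)=\max_{|y|\le3}\big[xy-12(y^2-1)^2+\gamma V^*(y)\big].$$
Thus $V^*$ is convex and 3-Lipschitz, and it is even by symmetry. Comparing a maximizer $y$ with the nearer of $\pm1$ gives $12(y^2-1)^2\le6\,\big||y|-1\big|$, so $1/2\le|y|\le3/2$. Assumption 2 therefore holds with $K=[-2,2]$. Using the two opposite maximizers at $x=0$ also gives $V^*(x)\ge V^*(0)+|x|/2$.

For $|u|\le1$, let $q(t)=Q^*(-u/2+t,u)$. The convexity of $V^*$ and the last inequality give, for small $t>0$,
$$q(t)+q(-t)-q(t/2)-q(-t/2)\ge\gamma t-Ct^2.$$
This combination vanishes for affine functions. Take a fine uniform triangular partition of $X$. For a set of actions $u\in[-1,1]$ of measure at least $1/2$, the point $-u/2$ lies in the middle half of a cell. On that cell, $[\widetilde F(\theta)](\cdot,u)$ is affine. Integrating over $0\le t\le\delta_x/4$ shows that its $L^1$ error on the cell is at least a constant times $\delta_x^2$. Hölder's inequality and integration over $u$ then give $\|\widetilde F(\theta)-Q^*\|_{L^p(Y)}\ge c'\delta_x^{1+1/p}$ for every $\theta$, with $c'>0$. □

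The quadratic order of the policy loss cannot be raised either. Take $X=U=[-1,1]$, $f=u/2$, $\rho=-u^2$, and $K=[-1/4,1/4]$. On a uniform action grid of even size, every discrete action loses at least $\delta_u^2/4$ per step.

The next example shows that controllability cannot be dropped, even for a smooth contraction.

**Example 3 (An uncontrollable mode)** Let $X=U=[-1,1]$, $\rho=ux$, and $f=\lambda x$ with $0<\lambda<\gamma$. Conditions (i) and (ii) hold with $K=[-1/2,1/2]$, and $V^*(x)=\sum_k\gamma^k\lambda^k|x|$. Take uniform triangular partitions with an even number of state cores, so that $|\bar x_i|\ge\delta_x/2$.

By (3), $\widehat V(y_0)=\sum_k\gamma^k\,\mathbb E|y_k|$, where $y_{k+1}=\lambda\bar x_i$ with probability $\phi_i(y_k)$. For $k\ge1$ we have $\mathbb E|y_k|\ge\max\{\lambda^k|y_0|,\lambda\delta_x/2\}$. Taking the first $k$ with $\lambda^k\le\lambda\delta_x/4$ gives, for some $c'>0$,
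$$\widehat V(y_0)-V^*(y_0)\ge\gamma^k\lambda\delta_x/4\ge c'\,\delta_x^{1+\log\gamma/\log\lambda}.$$
Here $[\widetilde F(\theta^*)](x,u)-Q^*(x,u)=\widehat V(x)-V^*(x)$. So at every pair, the order is at most $1+\log\gamma/\log\lambda<2$. □

### 5.4 Computational complexity

On uniform grids, fuzzy Q-iteration needs $NM=\mathrm O(\delta^{-(D+d)})$ parameters and model evaluations. For fixed $\gamma$, it reaches (4) in $\mathrm O(\log(1/\delta))$ sweeps. Under Assumption 2, an average Q-function error and an average loss of at most $\varepsilon$ are therefore obtained with $\mathrm O(\varepsilon^{-(D+d)/2})$ parameters. This is the square root of the number that a first-order bound prescribes. When $\gamma L_f>1$, the bound based on Hölder continuity prescribes $\mathrm O(\varepsilon^{-(D+d)/\beta})$.

## 6 Example: two-link manipulator

Assumption 2 refers to optimal trajectories. For regulation problems, it can be checked from the model.

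**Proposition 2 (Regulation problems)** *Let $(0,0)$ be interior to $X\times U$, and let $b>0$. Suppose that:*

- *At the pairs with $x,f(x,u)\in\operatorname{int}X$, the functions $f$ and $\rho$ agree with $C^2$ functions on $\mathbb R^{D+d}$, and $A$ is invertible.*
- *$f(0,u)=0$ if and only if $u=0$, and the linearization at $(0,0)$ is controllable.*
- *$\rho\le0$ and $\rho(0,0)=0$, while $\rho(x,u)<0$ for $x\ne0$ and $\rho<-b$ on $\partial X\times U$.*

*Then there is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, Assumption 2 holds with $K=\{x:V^*(x)\ge-b\}$. This set contains every state from which some action sequence has an undiscounted total reward of at least $-b$.*

The argument is of the kind used in the stability analysis of discounted optimal control, see [15].

*Proof:* Since $\rho\le0$, the last claim is immediate, and $V^*<-b$ on $\partial X$. So $K$ is a compact subset of $\operatorname{int}X$, and (ii) holds.

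By controllability and the implicit function theorem, a state $x$ near 0 can be steered to 0 in $D$ steps, with states and actions of size $\mathrm O(\|x\|)$. Hence there is $t>0$, independent of $\gamma$, such that $V^*(x)\ge-b/2$ for $\|x\|\le t$. For $\|x\|\ge t$, we have $\rho\le-\varepsilon_0<0$. Every optimal pair with $x\in K$ thus satisfies
$$\gamma V^*(f(x,u))=V^*(x)-\rho(x,u)\ge-\max\{b/2,\,b-\varepsilon_0\}.$$
The right-hand side exceeds $-\gamma b$ for $\gamma$ near 1. Since $V^*$ is continuous, (i) follows.

There is a neighborhood $\mathcal N$ of $(0,0)$ such that any $D$ consecutive pairs in $\mathcal N$ have unsaturated inputs and a controllability matrix of rank $D$. By compactness and the condition on $f(0,u)$, there is $t'>0$ such that $\|x\|\le t'$ and $\|f(x,u)\|\le t'$ imply $(x,u)\in\mathcal N$. For $\|x\|\ge t'$, we have $\rho\le-\varepsilon_1<0$.

Divide an optimal trajectory from $K$ into blocks of $D+1$ states. If every block contained a state of norm above $t'$, the return would be at most $-\varepsilon_1\gamma^D/(1-\gamma^{D+1})$. This is below $-b$ for $\gamma$ near 1, which is impossible. So the first $D$ pairs of some block lie in $\mathcal N$. Their controllability matrix is a submatrix of some $\mathcal C_n$, which proves (iii). □

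Consider the two-link manipulator of [4, Section 6], which is to be stabilized in the upright position with a negative definite quadratic reward in the state. We use exact sampling and unwrapped angles, and we clip the state to a box $X$. The torque limits can be any positive numbers.

The sampled flow is smooth and has an invertible state Jacobian. The continuous-time linearization at the upright position is controllable, and sampling with a sufficiently short period $T_{\mathrm s}$ preserves controllability [18, Section 3.4]. Starting from the origin, the velocity after one period is $T_{\mathrm s}M_0^{-1}u+\mathrm O(T_{\mathrm s}^2\|u\|)$, where $M_0$ is the mass matrix at the origin. For short periods, this is nonzero whenever $u\ne0$. Finally, for any $b$, the condition on $\partial X$ holds if the box is large enough.

Proposition 2 and Theorem 2 therefore apply for all $\gamma$ close to 1. The set $K$ includes every state that can be brought upright at a total cost of at most $b$, even if this requires several swings with saturated torques. By contrast, the instability of the upright position forces $L_f>1$, so the exponent $\beta$ in (5) tends to zero as $\gamma\to1$. We have not computed $\gamma_0$, and we make no claim for the particular numerical settings of [4].

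## 7 Conclusions and future work

Under Lipschitz continuity alone, fuzzy Q-iteration converges at the rate (5). This can be slower than the rate stated in [4], and it is minimax optimal for $L_f>1$. Under smoothness and eventual controllability, the same algorithm converges at second order, on average and almost everywhere, both in its Q-function and in the return of its greedy policy.

The constants in Theorem 2 come from compactness, and explicit estimates in terms of $\gamma$ and the sampling period would help in choosing grids. Optimal trajectories that remain saturated forever are not covered. Neither is the interpolated policy of [4], and such policies can fail to stabilize an equilibrium on arbitrarily fine grids [16]. An extension of Lemma 4 to stochastic dynamics also remains open.

## References

[1] A. Basti and F. Camilli. $L^p$ error estimates for numerical approximation of convex Hamilton–Jacobi equations. arXiv:2512.24051, 2026.

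[2] A. Bernstein and N. Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. *Machine Learning*, 81(3):359–397, 2010.

[3] L. Buşoniu, D. Ernst, B. De Schutter, and R. Babuška. Consistency of fuzzy model-based reinforcement learning. In *Proceedings IEEE International Conference on Fuzzy Systems*, pages 518–524, 2008.

[4] L. Buşoniu, D. Ernst, B. De Schutter, and R. Babuška. Approximate dynamic programming with a fuzzy parameterization. *Automatica*, 46(5):804–814, 2010.

[5] P. Cannarsa, H. Frankowska, and T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM Journal on Control and Optimization*, 53(6):3642–3672, 2015.

[6] P. Cannarsa and L. Rifford. Semiconcavity results for optimal control problems admitting no singular minimizing controls. *Annales de l'Institut Henri Poincaré C*, 25(4):773–802, 2008.

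[7] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity*, 5(4):466–488, 1989.

[8] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[9] S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. In *Proceedings 50th IEEE Conference on Decision and Control*, 2011.

[10] G. Gordon. Stable function approximation in dynamic programming. In *Proceedings 12th International Conference on Machine Learning*, pages 261–268, 1995.

[11] H. Harder and S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

[12] Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, revised 2026.

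[13] C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions. *Numerische Mathematik*, 87:701–735, 2001.

[14] F. Messerer, K. Baumgärtner, S. Lucia, and M. Diehl. Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559, 2024.

[15] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Transactions on Automatic Control*, 62(6):2736–2749, 2017.

[16] N. D. Romero, G. Torre, R. A. Bunge, and J. Giribet. The limit of grid-based dynamic programming near an unstable equilibrium. arXiv:2612.23350, 2026.

[17] M. S. Santos and J. Vigo-Aguiar. Analysis of a numerical dynamic programming algorithm applied to economic models. *Econometrica*, 66(2):409–426, 1998.

[18] E. D. Sontag. *Mathematical Control Theory.* Springer, 2nd edition, 1998.

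[19] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22(1–3):59–94, 1996.
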